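# TIGHT APPROXIMATION RATIOS FOR MULTI-DIMENSIONAL VECTOR ASSIGNMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *multi-dimensional vector assignment* problem (MVA), $m$ lots of $n$ nonnegative integer vectors must be arranged into $n$ stacks, each holding one vector per lot. A stack is charged the cost of its component-wise maximum. Dokka, Crama and Spieksma showed that matching heuristics have ratio $m/2$ for monotone submodular costs. They asked for the true ratios under additive costs, and whether the dependence on $m$ can be avoided.

For additive costs we determine these ratios for every $m$. The multi-hub heuristic has ratio $\lfloor (m+1)^2/4\rfloor/m$. The ratios of the sequential and heaviest-first heuristics are the values of explicit linear programs and equal $m/4+\Theta(m^{1/3})$, where the earlier lower bound was of order $\sqrt m$. For both additive and monotone submodular costs, we prove that the sequential heuristic has the best worst-case ratio of all algorithms that place each lot before seeing the next, even randomized ones with unlimited time.

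We then consider arbitrary algorithms that access a monotone submodular cost through a value oracle. For every fixed $r\ge2$ and all $m>r$, a polynomial-time algorithm with $(mn)^r$ evaluations has expected ratio $m/r+O(\log m)$, while no algorithm with $o(n^{r+1})$ evaluations has ratio below $m/r$. In this model, therefore, no polynomial-time algorithm has ratio $o(m)$. When the dimension of the vectors is fixed, however, there is a polynomial-time approximation scheme.

**Key words.** multi-dimensional assignment; worst-case analysis; online algorithms; submodularity; directed cuts; wafer-to-wafer integration

**AMS subject classifications.** 90C27, 90C59, 68W25

## 1. Introduction.

### 1.1. Problem statement.

An instance of MVA-$m$ consists of multisets $V_1,\dots,V_m$, called *lots*, each made up of $n$ vectors of $\mathbb Z_+^p$, and of a cost function $c:\mathbb Z_+^p\to\mathbb R_+$. Write $u\vee v$ and $u\wedge v$ for the component-wise maximum and minimum. A *stack* is a tuple $(u^1,\dots,u^m)\in V_1\times\dots\times V_m$. Its *join* is $u^1\vee\dots\vee u^m$, and its cost is the cost of its join. The task is to partition the vectors into $n$ stacks of least total cost. We denote this least cost by $c^{OPT}$, and we put $c(V_i)=\sum_{v\in V_i}c(v)$.

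The cost is *additive* if $c(u)=\sum_\ell u_\ell$. Binary vectors with additive cost give the *wafer-to-wafer integration* problem WWI-$m$.

EXAMPLE 1. *Let $V_1=\{10,00\}$, $V_2=\{01,00\}$ and $V_3=\{11,00\}$, with additive cost. Stacking the three nonzero vectors together is optimal and costs 2. Both ways of matching $V_1$ with $V_2$ cost 2, but the one that separates $10$ from $01$ leads to a final cost of 3.*

### 1.2. Wafer-to-wafer integration and related work.

In the manufacturing of three-dimensional circuits, a vector records the defective dies of a wafer. A position in a stack is lost as soon as one of its wafers is defective there. Reda, Smith and Smith [10] proposed to build the stacks by repeated bipartite matching. Heuristics of this kind had been analyzed for other cost structures by Bandelt, Crama and Spieksma [3].

Our starting point is the paper of Dokka, Crama and Spieksma [7], which extends work of Dokka et al. [6]. For monotone submodular costs it proves the ratio $m/2$ for the sequential and multi-hub heuristics, which we recall in Subsection 2.2. It also proves that WWI-3 is APX-hard, and that binary MVA is polynomially solvable for fixed $p$. It closes with three questions.

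1. Which ratio does the multi-hub heuristic have for additive costs? The known bounds were $m/4$ and $m/2$.
2. Which ratio does the heaviest-first heuristic have for additive costs? The known bounds were $\Omega(\sqrt m)$ and $\frac12(m+1)-\frac14\ln(m-1)$.
3. Can a polynomial-time algorithm have a ratio independent of $m$?

Bougeret, Duvillié and Giroudeau [4] showed that, under the Unique Games Conjecture, WWI is NP-hard to approximate within $n-\varepsilon$ for every fixed $n$. This excludes constant ratios, but does not say how the ratio must grow with $m$. Parameterized aspects are treated in [5]. We know of no published progress on the first two questions, and of no published improvement of the leading term $m/2$.

We answer the first two questions. For monotone submodular costs given by an oracle, we also answer the third in a sharp quantitative form.

The second question turns out to involve a problem on sequences of events. Trotter and Winkler [13] showed that among $N$ events there are always two, $E_k$ and $E_i$ with $k<i$, such that $\Pr(E_i\setminus E_k)\le\frac14+o(1)$. The dual problem concerns directed cuts in acyclic digraphs, studied by Alon et al. [2] and by Ai et al. [1]. The results of [1] place the error term between $\Omega(N^{-2/3})$ and $O(N^{-1/2})$, and its order is left open there. We determine this order.

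### 1.3. Contents of the paper.

Section 2 gives the definitions and states the results. Section 3 finds the ratios of the heuristics and proves that the sequential heuristic is the best layer-by-layer algorithm. Section 4 treats arbitrary algorithms for submodular costs, and Section 5 treats fixed dimension.

## 2. Cost functions, heuristics and results.

### 2.1. Properties of the cost function.

The function $c$ is *monotone* if $u\le v$ implies $c(u)\le c(v)$. It is *submodular* if $c(u\vee v)+c(u\wedge v)\le c(u)+c(v)$ for all $u,v$. The additive cost has both properties. Put $c(v\mid h)=c(h\vee v)-c(h)$. For monotone submodular $c$,

$$0\le c(v\mid z)\le c(v\mid h)\le c(v)\qquad\text{whenever } h\le z. \tag{2.1}$$

For the middle inequality, apply submodularity to $z$ and $h\vee v$, and use $z\wedge(h\vee v)\ge h$. The last one follows from $c(h\wedge v)\ge0$.

A general cost function is given by a *value oracle*, which returns the rational number $c(u)$ for any $u\in\mathbb Z_+^p$. One call is an *evaluation*. The encoding length of the returned values counts as part of the input size.

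### 2.2. Heuristics.

The following heuristics are considered in [7].

- The *sequential* heuristic $H^{seq}$ starts with the vectors of $V_1$ as partial stacks. For $i=2,\dots,m$, it attaches $V_i$ to the partial stacks by a minimum-cost bipartite matching.
- The *heaviest-first* heuristic $H^{heavy}$ runs $H^{seq}$ in an order in which $c(V_1)$ is largest. (In [7] the heaviest lot may also come second, which leads to the same first matching.)
- The *multiple-pass* heuristic $H^{mpass}$ runs $H^{seq}$ in all $m!$ orders and keeps the best result.
- The *single-hub* heuristic with hub $V_h$ matches every other lot optimally with $V_h$, and stacks each hub vector with its $m-1$ partners. The *multi-hub* heuristic $H^{mhub}$ keeps the best result over all $h$.

The *ratio* of an algorithm is the supremum of its cost divided by $c^{OPT}$, over all instances with $m$ lots and arbitrary $n$ and $p$. For a randomized algorithm we use the expected cost on an instance fixed in advance. Choices left open by a heuristic are resolved in the worst way. Our lower bounds do not need malicious ties between matchings, however: they hold for any rule that selects an optimal matching by looking only at the lots involved.

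A *layer-by-layer* algorithm knows $m,n,p$ and $c$, and receives the lots one at a time, each as a sorted list. It must attach $V_i$ irrevocably to its partial stacks before it sees $V_{i+1}$. It may be randomized, and its time and its number of evaluations are unlimited.

### 2.3. An extremal problem for set systems.

Let $A_1,\dots,A_m$ be finite sets with nonempty union $X$. Define

$$d_1=|A_1|,\qquad d_i=\min_{k<i}|A_i\setminus A_k|\quad(i\ge2). \tag{2.2}$$

Let $\sigma(m)$ be the supremum of $(d_1+\dots+d_m)/|X|$ over all such systems. Let $\sigma_1(m)$ be the supremum over the systems in which $|A_1|$ is largest.

For nonempty $S\subseteq[m]=\{1,\dots,m\}$, let $x_S$ be the fraction of $X$ that lies in exactly the sets indexed by $S$. Then $\sigma(m)$ is the value of the linear program

$$\max\Big\{\sum_i\delta_i\ :\ \delta_1=\sum_{S\ni1}x_S,\quad \delta_i\le\sum_{S\ni i,\ S\not\ni k}x_S\ \ (k<i),\quad \sum_Sx_S=1,\quad x\ge0\Big\}.$$

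Adding the constraints $\sum_{S\ni i}x_S\le\delta_1$ for all $i$ gives $\sigma_1(m)$. Both programs have rational optimal solutions, so both suprema are attained.

### 2.4. Overview of results.

The first theorem settles the second question of [7].

THEOREM 2.1. *Let $m\ge2$. For additive costs, and also for WWI-$m$, the ratio of $H^{seq}$ is $\sigma(m)$ and the ratio of $H^{heavy}$ is $\sigma_1(m)$. Moreover,*

$$\frac m4+\frac{m^{1/3}}{512}\le\sigma_1(m)\le\sigma(m)\le\frac m4+12\,m^{1/3}.$$

The sequential heuristic makes no provision for later lots. Nevertheless, no other way of placing the lots as they arrive has a better ratio.

THEOREM 2.2. *Let $m\ge2$. Every layer-by-layer algorithm has ratio at least $\sigma(m)$ for WWI-$m$, and at least $m/2$ for binary MVA-$m$ with monotone submodular costs.*

By Theorem 2.1 and [7, Theorem 2.3], $H^{seq}$ attains both bounds. The next result settles the first question of [7].

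THEOREM 2.3. *Let $m\ge2$. For additive costs, and also for WWI-$m$, both $H^{mhub}$ and $H^{mpass}$ have ratio $\lfloor(m+1)^2/4\rfloor/m$.*

An algorithm that sees all the lots can make the coefficient of $m$ arbitrarily small, at the price of a higher polynomial degree.

THEOREM 2.4. *Let $2\le r\le m$. For monotone submodular costs there is a randomized algorithm with ratio at most $m/r+6\ln m+10$. It makes at most $(mn)^r$ evaluations and runs in time polynomial in $(mn)^r$ and the input size. For additive costs its ratio is at most $(1-1/r)^{r-1}m/r+6\ln m+10$.*

In the oracle model the coefficient $1/r$ is optimal, with no complexity assumption.

THEOREM 2.5. *Fix $m>r\ge1$. Every randomized value-oracle algorithm for monotone submodular costs that makes $o(n^{r+1})$ evaluations on binary instances with $p=mn$ has ratio at least $m/r$.*

Thus, for any real $a\ge2$, the best ratio obtainable with $O_m(n^a)$ evaluations is $m/\lfloor a\rfloor+O(\log m)$ as $m$ grows. In particular, no polynomial-time oracle algorithm has ratio $o(m)$. The ratio $m/2$ of [7] is exactly optimal among algorithms with $o(n^3)$ evaluations.

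This obstruction requires a growing dimension.

THEOREM 2.6. *For fixed $p$ and $\varepsilon>0$, MVA with monotone submodular costs has a polynomial-time $(1+\varepsilon)$-approximation algorithm. Here $m$ is part of the input and the vectors need not be binary.*

Finally, let $c_\nu$ be the largest number with the following property: every arc-weighted acyclic digraph whose longest path has $\nu$ vertices has a directed cut carrying at least the fraction $c_\nu$ of the weight. The proof of Theorem 2.1 closes the gap left in [1].

COROLLARY 2.7. *$c_\nu=\frac14+\Theta(\nu^{-2/3})$.*

## 3. Proofs of the exact ratios.

### 3.1. Additive costs: upper bounds.

Fix an instance with additive costs and $c^{OPT}>0$. (If $c^{OPT}=0$, all vectors are zero.) Let $(u_j^1,\dots,u_j^m)$, $j\in[n]$, be an optimal solution. Define

$$A_i=\{(j,\ell,t)\in[n]\times[p]\times\mathbb Z:\ 1\le t\le u^i_{j\ell}\},\qquad X=\bigcup_iA_i. \tag{3.1}$$

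Then $|X|=c^{OPT}$, $|A_i|=c(V_i)$, and $|A_i\setminus A_k|=\sum_jc(u^i_j\mid u^k_j)$.

LEMMA 3.1. *The solution of $H^{seq}$ costs at most $d_1+\dots+d_m$. The single-hub solution with hub $V_h$, and every sequential solution that starts with $V_h$, cost at most*

$$B_h=|A_h|+\sum_{i\ne h}|A_i\setminus A_h|.$$

*Proof.* Let $k<i$. One way to attach $V_i$ is to give $u^i_j$ to the partial stack that contains $u^k_j$, for every $j$. By (2.1), this increases the cost by at most $|A_i\setminus A_k|$. The optimal matching does at least as well. Choosing the best $k$, or always the first lot, proves both claims about sequential solutions.

An optimal matching of $V_h$ with $V_i$ minimizes $\sum c(v\mid u)$ over its pairs $(u,v)\in V_h\times V_i$. This sum is therefore at most $|A_i\setminus A_h|$. By (2.1), a stack with hub vector $u$ costs at most $c(u)$ plus the sum of $c(v\mid u)$ over its other members $v$. Summing over the stacks gives $B_h$. □

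### 3.2. Additive costs: bad instances.

We now turn any set system into an instance on which these bounds are nearly attained. Each lot satisfies a hidden constraint that cannot be detected in the preceding lots. The constraint is hidden by polynomial interpolation, as in Shamir's secret sharing [11].

Let $A_1,\dots,A_m$ have union $X$, and let $b_1,\dots,b_m$ be integers with $0\le b_i\le|A_i|$. Choose a prime $q\ge|X|$ and regard $X$ as a subset of $\mathbb F_q$. Define the linear spaces

$$C_i=\{f\in\mathbb F_q^X:\ f\text{ agrees on }A_i\text{ with a polynomial of degree less than }b_i\}.$$

For $b_i=0$ this means that $f$ vanishes on $A_i$. Draw $s_1,\dots,s_m$ independently and uniformly from $\mathbb F_q^X$, and put

$$W=(s_1+C_1)\times\dots\times(s_m+C_m),\qquad n=|W|.$$

The number $n$ does not depend on $s=(s_1,\dots,s_m)$. For $w\in W$ and $x\in X$, write $w(x)=(w_1(x),\dots,w_m(x))$.

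The coordinates of the instance are the elements of $X\times\mathbb F_q^m$. For each $w\in W$, the lot $V_k$ contains the binary vector $v^k(w)$ with support $\{(x,w(x)):x\in A_k\}$. Put $\eta=(2m)^{|X|}/q$.

LEMMA 3.2. *This instance of WWI-$m$ has the following properties.*

*(a) $c(V_k)=n|A_k|$ for all $k$, and $c^{OPT}\le n|X|$.*

*(b) If $|A_k\cap A_i|\le b_i$, then the multiset $V_k$ does not depend on $s_i$.*

*(c) Fix all shifts other than $s_i$. Fix a binary vector $z$ that has at most $m$ ones in $\{x\}\times\mathbb F_q^m$ for each $x$. With probability at least $1-\eta$ over $s_i$, every $v\in V_i$ satisfies $c(v\mid z)\ge|A_i|-b_i$.*

*Proof.* (a) Each $v^k(w)$ has $|A_k|$ ones, and each stack $(v^1(w),\dots,v^m(w))$ costs $|X|$.

(b) A function in $C_i$ can take arbitrary values outside $A_i$ and at any $b_i$ points of $A_i$. The restriction map $C_i\to\mathbb F_q^{A_k}$ is therefore linear and onto. Hence the restrictions of the members of $s_i+C_i$ run through $\mathbb F_q^{A_k}$ with equal multiplicities, whatever $s_i$ is. Since $W$ is a product, $V_k$ is determined by the $m$ multisets of restrictions of its factors to $A_k$.

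(c) Suppose that $c(v^i(w)\mid z)<|A_i|-b_i$. Then there is a set $B\subseteq A_i$ of size $b_i+1$ such that $(x,w(x))$ is a one of $z$ for all $x\in B$.

There are at most $2^{|X|}m^{|X|}$ ways to choose $B$ together with ones $(x,a_x)$ of $z$ for $x\in B$. Such a choice can arise from some $w\in W$ only if the function $x\mapsto(a_x)_i-s_i(x)$ agrees on $B$ with a polynomial of degree less than $b_i$. This function is uniform on $\mathbb F_q^B$, so the event has probability $1/q$. The union bound completes the proof. □

LEMMA 3.3. *Let $A_1,\dots,A_m$ be a set system with union $X$, and let $\varepsilon>0$. For every layer-by-layer algorithm there is an instance of WWI-$m$, with $c(V_k)=n|A_k|$ for all $k$, on which the expected cost is at least*

$$(1-\varepsilon)\,\frac{d_1+\dots+d_m}{|X|}\;c^{OPT}.$$

*Proof.* Use the construction with $b_i=|A_i|-d_i$, and take $q$ so large that $\eta\le\varepsilon$. For $k<i$ we have $|A_k\cap A_i|\le b_i$. By Lemma 3.2(b), the lots $V_1,\dots,V_{i-1}$ do not depend on $s_i$.

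Condition on the algorithm's random choices and on all shifts other than $s_i$. The $n$ partial stacks before step $i$ are then fixed, and Lemma 3.2(c) applies to the join $z$ of each of them. So step $i$ increases the cost by at least $(1-\eta)nd_i$ in expectation, whichever matching is used.

Sum over $i$, and fix a value of $s$ for which the expected cost is at least its average. Lemma 3.2(a) gives the claim. □

The same construction defeats all hubs and all orders at once.

THEOREM 2.3. *Let $m\ge2$. For additive costs, and also for WWI-$m$, both $H^{mhub}$ and $H^{mpass}$ have ratio $\lfloor(m+1)^2/4\rfloor/m$.*

*Proof.* In the system (3.1), an element that lies in exactly $a$ sets contributes $a+a(m-a)=a(m+1-a)$ to $\sum_hB_h$. This is at most $\lfloor(m+1)^2/4\rfloor$. Hence some $B_h$ is at most $\lfloor(m+1)^2/4\rfloor\,|X|/m$, and Lemma 3.1 gives the upper bound.

For the lower bound, put $a=\lfloor(m+1)/2\rfloor$. Let $X$ be the family of $a$-element subsets of $[m]$, and let $A_i$ consist of those that contain $i$. For $i\ne k$,

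$$|A_i|=\frac am|X|,\qquad |A_i\setminus A_k|=d:=\frac{a(m-a)}{m(m-1)}|X|.$$

Use the construction with $b_i=|A_i|-d$. By Lemma 3.2(b), no lot other than $V_i$ depends on $s_i$.

Fix a rule for choosing among optimal matchings that looks only at the lots involved. Each of the $m$ single-hub runs and the $m!$ sequential runs is then a layer-by-layer algorithm for some order of the lots; for a single-hub run, put the hub first. In each run the first lot contributes $n|A_1|$ to the cost.

Call a later addition of a vector to a partial stack *cheap* if it increases the cost by less than $d$. As in Lemma 3.3, each addition is cheap with probability at most $\eta$. So for some $s$, all runs together contain at most $(m+m!)mn\eta$ cheap additions. For this $s$, every run costs at least

$$n\big(|A_1|+(m-1)d\big)-d(m+m!)mn\eta .$$

The first term equals $n|X|\,a(m+1-a)/m$. Divide by $n|X|\ge c^{OPT}$ and let $q\to\infty$. □

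### 3.3. Additive costs: the growth of the ratios.

It remains to estimate $\sigma(m)$ and $\sigma_1(m)$.

LEMMA 3.4. *Let $N\ge2$ and $\varepsilon>0$. If events $E_1,\dots,E_N$ satisfy $\Pr(E_i\setminus E_k)\ge\frac14+\varepsilon$ for all $k<i$, then $\varepsilon\le4N^{-2/3}$.*

*Proof.* Let $\xi_i$ be $1$ on $E_i$ and $-1$ elsewhere, and put $a_i=\mathbb E\,\xi_i$. Since $4\Pr(E_i\setminus E_k)=\mathbb E[(1+\xi_i)(1-\xi_k)]$, the hypothesis reads

$$\mathbb E[\xi_i\xi_k]\le a_i-a_k-4\varepsilon\qquad(k<i). \tag{3.2}$$

Group the indices according to whether $a_i\ge0$ and according to the integer $j=\lfloor|a_i|/(2\varepsilon)\rfloor$. Within a group, (3.2) gives $\mathbb E[\xi_i\xi_k]\le-2\varepsilon$ for all $i\ne k$. If $Y$ is the sum of the $\xi_i$ over a group of size $g\ge1$, then

$$(2\varepsilon jg)^2\le(\mathbb EY)^2\le\mathbb E[Y^2]\le g-2\varepsilon g(g-1).$$

As $\varepsilon\le\frac34$, we obtain $g\,(2\varepsilon+4\varepsilon^2j^2)\le1+2\varepsilon\le\frac52$. There are at most two groups for each $j$, so

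$$N\le5\sum_{j\ge0}\frac1{2\varepsilon+4\varepsilon^2j^2}\le5\Big(\frac1{2\varepsilon}+\int_0^\infty\frac{dt}{2\varepsilon+4\varepsilon^2t^2}\Big)=\frac5{2\varepsilon}+\frac{5\pi}{4\sqrt2\,\varepsilon^{3/2}}\le8\,\varepsilon^{-3/2}.$$

This is the claimed bound. □

For the opposite direction we use blocks of slowly increasing density, an idea taken from the directed-cut bound of Ai et al. [1]. We add a common random sign, which allows the first set to be the largest.

LEMMA 3.5. *$\sigma_1(m)\ge m/4+m^{1/3}/512$.*

*Proof.* Put $u=\lceil m^{1/3}\rceil$ and $w=16u^2$. Let $\tau$ be a uniform random sign, and let $E_1$ be the event $\tau=-1$.

Take $u$ further blocks of $w$ indices each. Label the blocks $t=-u+1,\dots,0$ and list them in this order. Given $\tau$, select in each block $t$, independently, a uniform subset of size $w/2+t+\tau u$. Let $E_i$ be the event that index $i$ is selected. For $i$ in block $t$ we have $\Pr(E_i)=\frac12+t/w\le\Pr(E_1)$.

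Let $k<i$, with $i$ in block $t$. If $k=1$, then

$$\Pr(E_i\setminus E_k)=\frac12\Big(\frac12+\frac{t+u}w\Big)\ge\frac14+\frac1{2w}.$$

If $k$ also lies in block $t$, then $t^2+u^2\le w/8$ gives

$$\Pr(E_i\setminus E_k)=\frac{w^2/4-t^2-u^2}{w(w-1)}\ge\frac14+\frac1{8w}.$$

If $k$ lies in a block $t'<t$, then $tt'+u^2\le w/8$ gives

$$\Pr(E_i\setminus E_k)=\frac14+\frac{t-t'}{2w}-\frac{tt'+u^2}{w^2}\ge\frac14+\frac3{8w}.$$

There are $1+uw\ge m$ events, and we keep the first $m$. All probabilities are rational, so these events can be realized as subsets of a finite set with the uniform measure. Deleting the points outside their union only increases the quotient that defines $\sigma_1$. Hence $\sigma_1(m)\ge m\big(\frac14+\frac1{8w}\big)$. Finally, $8w=128u^2\le512\,m^{2/3}$. □

THEOREM 2.1. *Let $m\ge2$. For additive costs, and also for WWI-$m$, the ratio of $H^{seq}$ is $\sigma(m)$ and the ratio of $H^{heavy}$ is $\sigma_1(m)$. Moreover, $m/4+m^{1/3}/512\le\sigma_1(m)\le\sigma(m)\le m/4+12m^{1/3}$.*

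*Proof.* Lemma 3.1 bounds the two ratios by $\sigma(m)$ and $\sigma_1(m)$, because $|A_i|=c(V_i)$ in (3.1). Lemma 3.3, applied to extremal set systems, gives the matching lower bounds. Here we use that, when $|A_1|$ is largest, $V_1$ is a heaviest lot, so that $H^{heavy}$ may keep the given order.

In view of Lemma 3.5, only the upper bound on $\sigma(m)$ remains. Take any set system, give $X$ the uniform measure, and let $d_{(N)}$ be the $N$-th largest of the numbers $d_i$. For any $k<i$ among the indices of the $N$ largest values, $|A_i\setminus A_k|\ge d_i\ge d_{(N)}$. By Lemma 3.4,

$$d_{(N)}/|X|\le\tfrac14+4N^{-2/3}.$$

This also holds, trivially, for $N=1$. Now sum over $N$ and use $\sum_{N\le m}N^{-2/3}\le3m^{1/3}$. □

*Proof of Corollary 2.7.* Ai et al. [1] proved that $c_\nu\ge\frac14+\Omega(\nu^{-2/3})$. For the converse, consider the digraph on $[\nu]$ with all arcs $(i,k)$, $k<i$. Let $S$ be any random vertex set. By Lemma 3.4, some arc leaves $S$ with probability at most $\frac14+4\nu^{-2/3}$. By the minimax theorem, there are nonnegative arc weights of total 1 for which every directed cut has weight at most $\frac14+4\nu^{-2/3}$. □

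### 3.4. Monotone and submodular costs: layer-by-layer algorithms.

A layer-by-layer algorithm knows the whole cost function, so the optimal stacks cannot be hidden in it. We use a cost function with many potential optimal stacks, among which the lots select one family. The function is a truncated form of a predimension in the sense of Hrushovski [9].

THEOREM 2.2. *Let $m\ge2$. Every layer-by-layer algorithm has ratio at least $\sigma(m)$ for WWI-$m$, and at least $m/2$ for binary MVA-$m$ with monotone submodular costs.*

*Proof.* The first claim follows from Lemma 3.3.

For the second, let $G_0$ be the bipartite graph with sides $[m]\times[q]$ and $[q]^m$, in which $s\in[q]^m$ is adjacent to $(1,s_1),\dots,(m,s_m)$. Every finite connected graph has finite covering graphs of arbitrarily large girth. (Its fundamental group is free, hence residually finite, so some normal subgroup of finite index avoids all short cyclically reduced closed walks.) Let $G$ be an $n$-fold cover of $G_0$ with girth greater than $4m$.

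Call the vertices above $[m]\times[q]$ *points* and the others *lines*. Identify a line with its $m$ neighbors. For a set $S$ of points and a family $\mathcal F$ of at most $2m$ lines, put

$$\delta(S,\mathcal F)=\Big|S\cup\bigcup\mathcal F\Big|-(m-2)|\mathcal F|,\qquad c(S)=\min\Big\{m,\ \min_{|\mathcal F|\le2m}\delta(S,\mathcal F)\Big\}.$$

The lines of $\mathcal F$ and their points span a forest. Thus $|\bigcup\mathcal F|\ge(m-1)|\mathcal F|$, and

$$\delta(S,\mathcal F)\ge|\mathcal F|. \tag{3.3}$$

So $c$ is nonnegative, integral and monotone. Also $c(S)\le|S|$, and every line has cost at most 2.

We check submodularity for sets $S$ and $T$. If $c(S)=m$ or $c(T)=m$, it follows from monotonicity. Otherwise, by (3.3), the minimizing families $\mathcal F$ and $\mathcal G$ have fewer than $m$ lines each. Their union is therefore admissible, and

$$\delta(S\cup T,\mathcal F\cup\mathcal G)+\delta(S\cap T,\mathcal F\cap\mathcal G)\le\delta(S,\mathcal F)+\delta(T,\mathcal G).$$

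Take the points as coordinates, and let the cost of a vector be the cost of its support.

Suppose that $|S|<m$, and let $Z(S)$ be the set of points $v$ with $c(S\cup\{v\})=c(S)$. By submodularity, $c(S\cup Z(S))=c(S)<m$. By (3.3), the minimizing family for $S\cup Z(S)$ has fewer than $m$ lines. Hence

$$|Z(S)|\le m+(m-2)m\le m^2 .$$

Now draw $s\in[q]^m$ uniformly, and let $V_i$ consist of the unit vectors of the $n$ points above $(i,s_i)$. The $n$ lines above $s$ partition these points into stacks, so $c^{OPT}\le2n$.

A partial stack $S$ present before step $i$ is independent of $s_i$. So $Z(S)$ contains a point above $(i,s_i)$ with probability at most $m^2/q$. If it does not, step $i$ raises the cost of this stack by at least 1. The expected total cost is thus at least $mn(1-m^2/q)$. Fix a value of $s$ that attains this bound, and let $q\to\infty$. □

## 4. Arbitrary algorithms for monotone and submodular costs.

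### 4.1. A generalized hub algorithm.

The single-hub heuristic uses the vectors of one lot as hubs. We use joins of $r-1$ vectors instead. Choosing them is itself a multi-dimensional assignment problem, so we solve it fractionally and then give each stack several hubs. The extra hubs affect only the lower-order term of the ratio.

Let $\mathcal H$ be the set of joins of $r-1$ input vectors, repetitions allowed, and put $t=\lceil6\ln m\rceil+7$. Copies of the same input vector are treated as different objects. Consider the linear program

$$\begin{aligned}
\text{minimize}\quad& t\sum_{h\in\mathcal H}c(h)\,x_h+\sum_{i=1}^m\sum_{v\in V_i}\sum_{h\in\mathcal H}c(v\mid h)\,y_{hv}\\
\text{s.t.}\quad&\sum_{v\in V_i}y_{hv}=x_h\qquad\text{for all }h\in\mathcal H,\ i\in[m],\\
&\sum_{h\in\mathcal H}y_{hv}=1\qquad\ \ \text{for all input vectors }v,\\
&x,y\ge0 .
\end{aligned}\tag{4.1}$$

Its coefficients require at most $(mn)^r$ evaluations. The constraints imply $\sum_hx_h=n$.

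**Algorithm 1** Generalized hub algorithm

1. Compute an optimal solution $(x,y)$ of (4.1).
2. For each $j\in[n]$ and $a\in[t]$, independently draw a hub $h_{ja}$, equal to $h$ with probability $x_h/n$.
3. For each lot $V_i$:
   - for each $(j,a)$, independently draw a *proposal* from $V_i$, equal to $v$ with probability $y_{hv}/x_h$, where $h=h_{ja}$;
   - form the bipartite graph in which the edge $(j,a)$ joins stack $j$ to this proposal;
   - relabel $V_i$ uniformly at random, and compute a maximum matching by a rule that sees only the relabelled graph;
   - place the matched vectors accordingly, and give the unmatched vectors to the unmatched stacks arbitrarily.

LEMMA 4.1. *The value of (4.1) is at most $(t+\beta m)\,c^{OPT}$. Here $\beta=1/r$ for monotone submodular costs, and $\beta=(1-1/r)^{r-1}/r$ for additive costs.*

*Proof.* Take an optimal solution $(u^1_j,\dots,u^m_j)$, $j\in[n]$. For $K\subseteq[m]$ put $F(K)=\sum_jc\big(\bigvee_{k\in K}u^k_j\big)$. This set function is nonnegative, monotone and submodular, and $F([m])=c^{OPT}$.

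Let $1\le|K|\le r-1$. Assigning all vectors of the $j$-th optimal stack to the hub $\bigvee_{k\in K}u^k_j$ gives a feasible solution of (4.1) with value

$$tF(K)+\sum_{i=1}^m\big(F(K\cup\{i\})-F(K)\big). \tag{4.2}$$

Starting from the empty set, add $r$ indices one at a time, always taking one with the largest increment of $F$. The increments are nonincreasing and sum to at most $c^{OPT}$, so the last is at most $c^{OPT}/r$. If $K$ consists of the first $r-1$ indices, every term of the sum in (4.2) is therefore at most $c^{OPT}/r$.

For additive costs, $F(K)=|\bigcup_{k\in K}A_k|$ with the sets (3.1). Form $K$ from $r-1$ independent uniform indices. An element of $X$ that lies in $\theta m$ of the sets contributes $\theta m(1-\theta)^{r-1}$ to the expectation of the sum in (4.2). This expression is largest at $\theta=1/r$. □

LEMMA 4.2. *Suppose that each of $n$ left vertices chooses $t$ neighbors independently and uniformly among $n$ right vertices. Then a maximum matching misses at most $2n/m$ right vertices in expectation.*

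*Proof.* Suppose that it misses at least $D=\lceil n/m\rceil$ of them. By König's theorem there are a left set $S$ and a right set $T$, with no edge between them, such that $|S|+|T|\ge n+D$. The smaller set has some size $a\ge D$. The larger has size at least $n/2$, and its complement in its side has size at most $a$.

For given $a$, there are at most $2(en/a)^{2a}\le2(em)^{2a}$ such pairs. A given pair spans no edge with probability $(1-|T|/n)^{t|S|}\le e^{-ta/2}$. By the choice of $t$, we have $(em)^2e^{-t/2}\le1/(4m)$. So the probability of missing $D$ or more vertices is at most

$$2\sum_{a\ge1}(4m)^{-a}\le1/m.$$

The expectation is thus at most $(D-1)+n/m\le2n/m$. □

THEOREM 2.4. *Let $2\le r\le m$. For monotone submodular costs, Algorithm 1 has ratio at most $m/r+6\ln m+10$. It makes at most $(mn)^r$ evaluations and runs in time polynomial in $(mn)^r$ and the input size. For additive costs its ratio is at most $(1-1/r)^{r-1}m/r+6\ln m+10$.*

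*Proof.* The bounds on evaluations and time are clear from (4.1) and the description of the algorithm.

To bound the cost of stack $j$, start from the join of its $t$ hubs and add its vectors one at a time. By monotonicity and (2.1), the cost is at most the sum of the following charges:

- $c(h_{ja})$ for each of its hubs;
- $c(v\mid h_{ja})$ for each vector $v$ matched through an edge $(j,a)$;
- $c(v)$ for each unmatched vector $v$ that it receives.

The charges of the first kind have total expectation $t\sum_hc(h)x_h$.

Fix a lot $V_i$. The $nt$ pairs consisting of a hub and its proposal are independent, and each equals $(h,v)$ with probability $y_{hv}/n$. The proposals are therefore independent and uniform on $V_i$. Condition on all these proposals and on the relabelling; this determines the matching. A hub whose proposal is $v$ then equals $h$ with probability $y_{hv}$. So the expected charge of the second kind for $v$ is at most $\sum_hc(v\mid h)y_{hv}$. In expectation, the first two kinds of charges thus total at most the value of (4.1).

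The relabelled graph is independent of the relabelling. Hence all vectors of $V_i$ are unmatched with the same probability, which is at most $2/m$ by Lemma 4.2. Since $c(V_i)\le c^{OPT}$, the charges of the third kind total at most $2c^{OPT}$ in expectation.

By Lemma 4.1, the ratio is at most $\beta m+t+2\le\beta m+6\ln m+10$. □

### 4.2. A matching lower bound.

Hiding a cheap set in a matroid rank function is a standard source of oracle lower bounds; see Goemans et al. [8] and Svitkina and Fleischer [12]. Here we hide all $n$ optimal stacks. Finding a few of them does not improve the ratio, and this accounts for the exponent $r+1$.

THEOREM 2.5. *Fix $m>r\ge1$. Every randomized value-oracle algorithm for monotone submodular costs that makes $o(n^{r+1})$ evaluations on binary instances with $p=mn$ has ratio at least $m/r$.*

*Proof.* The coordinates are the elements of $[m]\times[n]$, and $V_i$ consists of the unit vectors indexed by $\{i\}\times[n]$. Choose a uniformly random partition of the coordinates into classes $T_1,\dots,T_n$, each containing one coordinate from every lot. A vector with support $S$ costs

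$$c(S)=\min\Big\{m,\ \sum_{j=1}^n\min\{r,|S\cap T_j|\}\Big\}.$$

This is the rank function of a truncated partition matroid, so $c$ is monotone and submodular. The classes form a solution, which gives $c^{OPT}\le rn$.

We simulate the oracle by simpler questions. Initially no class is *exposed*. A *probe* names $r+1$ coordinates outside the exposed classes. If they all lie in one class, the probe is a *hit*, and that class is revealed and becomes exposed. Otherwise the answer is "no".

To evaluate $c(S)$, let $S'$ be the part of $S$ outside the exposed classes. Let $S''$ consist of the first $\min\{m,|S'|\}$ elements of $S'$. Probe the $(r+1)$-subsets of $S''$ in turn, and restart the evaluation after any hit. When a round ends without a hit, every class meets $S''$ in at most $r$ elements. If $|S'|\ge m$, then $c(S)=m$. Otherwise

$$c(S)=\min\Big\{m,\ |S'|+\sum_{T_j\text{ exposed}}\min\{r,|S\cap T_j|\}\Big\}.$$

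In both cases the value is known.

Let the algorithm also evaluate the $n$ stacks that it outputs. A round uses at most $2^m$ probes, and there are at most $n$ restarts in all. So the number of probes is at most some $Q=o(n^{r+1})$.

At the end, each unexposed class meets each output stack in at most $r$ elements. The cost of an output stack is therefore at least the number of its elements in unexposed classes. If there are $H$ hits, the output costs at least $m(n-H)$.

Fix $0<\varepsilon<\frac12$, put $h=\lceil\varepsilon n\rceil$, and fix the algorithm's random choices. For a set $J\subseteq[Q]$ of size $h$, consider a modified run. Probes whose numbers are outside $J$ are answered "no" without looking at the partition. Probes in $J$ are answered truthfully. The run is abandoned if a probe in $J$ misses or if the simulation cannot continue.

In the modified run, conditional on the earlier hits, the partition of the unexposed coordinates is uniform. Each probe in $J$ therefore hits with conditional probability at most $(n-h)^{-r}$. If $J$ is the set of the first $h$ hits of the real run, then the two runs agree up to the last probe in $J$. Hence

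$$\Pr(H\ge h)\le\binom Qh(n-h)^{-rh}\le\Big(\frac{eQ}{h(n-h)^r}\Big)^h=o(1).$$

The expected cost is thus at least $(1-\varepsilon-o(1))\,mn$. The same bound holds for some fixed partition. Let $n\to\infty$ and then $\varepsilon\to0$. □

## 5. General inputs and fixed $p$.

For binary vectors and fixed $p$, the algorithm of [7] enumerates the number of stacks of each of the $2^p$ types. For general vectors the number of types is unbounded, even after geometric rounding. However, only types of comparable size interact, and this permits dynamic programming.

THEOREM 2.6. *For fixed $p$ and $\varepsilon>0$, MVA with monotone submodular costs has a polynomial-time $(1+\varepsilon)$-approximation algorithm. Here $m$ is part of the input and the vectors need not be binary.*

*Proof.* Subtracting $c(0)$ from $c$ lowers the cost of every solution by the same amount, so we may assume $c(0)=0$. Let $e_\ell$ be the $\ell$-th unit vector, and put $\varphi(u)=(c(u_1e_1),\dots,c(u_pe_p))$. By monotonicity, $\varphi(u\vee v)=\varphi(u)\vee\varphi(v)$ and $\|\varphi(u)\|_\infty\le c(u)$. Raising one coordinate at a time and using (2.1), we get

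$$c(w)-c(u)\le\|\varphi(w)-\varphi(u)\|_1\qquad\text{for }u\le w. \tag{5.1}$$

If $\varphi(u)\ne0$, define the *level* of $u$ as $\lceil\log_2\|\varphi(u)\|_\infty\rceil$. Below, $s$ ranges over the integers between the lowest and the highest level of an input vector. There are polynomially many of them.

Put $M=\lceil2p/\varepsilon\rceil+1$ and $L=\lceil\log_2M\rceil$. A *box of level $s$* is a pair $(s,a)$ with $a\in[M]^p$, and its *capacity* is $y=2^sa/M$. There is also a *zero box*, with capacity $y=0$. A vector $u$ *fits* in a box if $\varphi(u)\le y$. Let $w(y)$ be the largest fitting vector whose entries are zero or occur in the input. The *price* of the box is $c(w(y))$.

Let $u$ be the join of a stack, and suppose that it has level $s$. Round each entry of $\varphi(u)$ up to a positive multiple of $2^s/M$. This gives a box in which $u$ fits. By (5.1), its price is at most

$$c(u)+p\,2^s/M\le(1+\varepsilon)\,c(u).$$

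If $\varphi(u)=0$, then $u$ fits in the zero box, whose price is 0. Conversely, a stack whose vectors all fit in a box costs at most the price of that box. It therefore suffices to find a cheapest multiset of $n$ boxes into which every lot can be perfectly matched.

Call a set $U$ of nonzero boxes an *$s$-set* if it contains every box of level at least $s+L$ and no box of level below $s$. Let $D(U)$ be the maximum, over the lots, of the number of vectors in the lot that fit only in boxes of $U$. We claim that a multiset of $n$ boxes is feasible if and only if

$$\text{it has at least }D(U)\text{ members in }U\text{, for every }s\text{ and every }s\text{-set }U. \tag{5.2}$$

Necessity is clear. For sufficiency, let $P$ be a nonempty part of a lot, and let $U$ be the set of boxes in which some vector of $P$ fits. If $U$ contains the zero box, then it contains all boxes. Otherwise let $s$ be its lowest level. A box of level at least $s+L$ has capacity at least $2^s$ in every coordinate, so it belongs to $U$. Thus $U$ is an $s$-set, and $D(U)\ge|P|$. In both cases Hall's condition holds for $P$.

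For each $s$ there are at most $2^{LM^p}$ $s$-sets. Their constraints involve only the multiplicities of the boxes of levels $s,\dots,s+L-1$ and the total number of boxes of higher level. Take these numbers as the state of a dynamic program that processes the levels from the highest to the lowest. It has at most $(n+1)^{LM^p+1}$ states per level. It finds a cheapest multiset of at most $n$ nonzero boxes satisfying (5.2). Complete this multiset with zero boxes, and match each lot into it. □

## 6. Conclusions.

For additive costs, the sequential, heaviest-first and multi-hub heuristics all have ratio $(\frac14+o(1))m$. The sequential heuristic is the best layer-by-layer algorithm for every $m$, for additive and for monotone submodular costs. For monotone submodular costs given by an oracle, the best polynomial-time ratios are linear in $m$, with a coefficient fixed by the exponent of the number of evaluations. We leave the following questions open.

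1. Theorem 2.5 concerns the oracle model and says nothing about additive costs. Is a ratio of order $m$ also unavoidable for polynomial-time algorithms for WWI?
2. In the instances of Section 3, $n$ is very large compared with $m$. What is the best layer-by-layer ratio as a function of both $m$ and $n$?
3. Does $(\sigma(m)-m/4)/m^{1/3}$ converge, and if so, to what limit?
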